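\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theo}{Theorem}[section]
\newtheorem{proposition}[theo]{Proposition}
\newtheorem{remark}[theo]{Remark}
\newtheorem{assumption}[theo]{Assumption}
\newtheorem{auxiliary}{Auxiliary result}
\renewcommand{\theauxiliary}{A.\arabic{auxiliary}}

\def\R{\mathbb{R}}
\def\cK{\mathcal{K}}
\def\cZ{\mathcal{Z}}
\def\cE{\mathcal{E}}
\def\Qad{Q_{\rm ad}}
\def\err{\operatorname{err}}
\def\dist{\operatorname{dist}}

\begin{document}

\title{Optimal noise sensitivity of exact online estimators for a nonlinear reaction coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
The model reference adaptive system of Kaltenbacher and Nguyen has an error that is linear in the data error, under a hypothesis that fails for the Laplacian on $H^1_0$. We determine what is possible without this hypothesis. The unknown is a coefficient with known pointwise bounds in the smooth monotone reaction term of a fully observed heat equation with Dirichlet conditions. We prove a lower bound on the asymptotic noise error of every estimator that is exact for noise-free data. We then construct an adaptive system that attains this bound up to a constant factor, in all continuous seminorms on $L^2$ at once, without smoothing the data or knowing the noise level $\delta$. Under persistent excitation, it does so for all measurable coefficients if the reaction law has finite rank, and for $W^{2,p}$ coefficients if the law satisfies a twist condition. In the second case the optimal $L^2$ error has order $\delta^{1/3}$ for noise in $H^1_0$ and $\delta^{1/4}$ for noise in $L^2$. If the law is linear in the coefficient and the coefficient stays away from its bounds, no exact estimator has an $L^2$ error that vanishes with $\delta$.

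\section{Introduction}\label{sec:intro}
An online identification method is exposed to measurement noise for as long as it runs. It should recover the parameter when the data are exact, and persistent noise should leave as small an error as possible. When the parameter is a spatially varying coefficient in a partial differential equation (PDE), these two demands compete.

Model reference adaptive systems (MRAS) for PDEs were developed in \cite{BSDR,Kugler,BK}, mainly for models that are linear in the parameter. Robust modifications are treated in \cite{IS,DR}. Kaltenbacher and Nguyen \cite{KN} allowed nonlinear parameter dependence. They proved exponential convergence for exact data, and an error bound that is linear in the error of the smoothed data \cite[Propositions 2.1, 2.3]{KN}. The second result requires the model operator to be Lipschitz continuous from the state space into the pivot space. In their potential problem these spaces are $H^1_0$ and $L^2$ and the operator contains $-\Delta$, so the requirement fails. The later work \cite{KAN} uses the same noise estimate, and the toolbox \cite{AKN} filters the data according to a known noise level. We are not aware of a lower bound that says how far such an estimate can be extended.

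We answer this question for the equation $D_tu-\Delta u+f(q,u)=g$ under Assumption \ref{ass:A}. Proposition \ref{prop:lower} bounds the noise error of every estimator that is exact for noise-free data from below. Under the excitation conditions of Assumption \ref{ass:E}, Proposition \ref{prop:upper} shows that one adaptive system matches this bound at the individual parameter and in every continuous seminorm.

Consider for instance the law $f(q,u)=qu+q^{5/3}u^3$ of \cite[Section 3.1]{KN}, with positive bounds on $q$ and a positive state that keeps moving. At every smooth admissible parameter, the smallest asymptotic $L^2$ error of an exact estimator has order
\[
\delta^{1/3}\quad\text{for noise in } H^1_0,\qquad\qquad \delta^{1/4}\quad\text{for noise in } L^2 .
\]
On interior subdomains the order is $\delta^{1/2}$ in both cases. Thus no exact method satisfies the linear bound for this example. The system of \cite{KN} itself, when its input is only known to be accurate in $H^1_0$, has an error that does not tend to zero (Proposition \ref{prop:KN}). The rates depend on the nonlinearity in the parameter: for $f(q,u)=qu$, no exact estimator has a vanishing $L^2$ error at a parameter that stays away from its bounds.

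Several ingredients are classical. Lower bounds through indistinguishable data are standard in regularization theory \cite{EHN}, and the conflict between exactness and stability underlies Bakushinskii's veto \cite{Bak}. We relax the parameter to a probability measure as in optimal control \cite{Warga}. The coupling of state and parameter is that of \cite{BSDR}, and projected update laws and estimates over excitation windows are found in \cite{IS}. Strict convexity turns weak into strong convergence by a theorem of Visintin \cite{Vis}, and the certificate \eqref{cert} below is of the type used for Chebyshev systems \cite{KS,dCG}. Our contribution is the matching pair of bounds for online estimation. The upper bound needs an update law posed in a negative Sobolev norm and, for laws of infinite rank, an excitation inequality derived from positivity.

The rest of this section fixes the setting and defines the adaptive system. Section \ref{sec:lower} contains the lower bounds. Section \ref{sec:upper} proves convergence, rates and unique solvability, and Section \ref{sec:ex} treats examples. Auxiliary results are proved in the Appendix.

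\subsection{The state system and its estimators}
Let $\Omega\subset\R^d$ be a bounded domain with smooth boundary and let $I=[q_-,q_+]$ with $q_-<q_+$. Denote by $\Qad$ the set of measurable functions $\Omega\to I$, and put $\Qad^\infty=\Qad\cap C^\infty(\overline\Omega)$. For $q\in\Qad$, let $z_q$ be the solution of
\begin{equation}\label{model}
D_tu-\Delta u+f(q,u)=g\ \text{ in }(0,\infty)\times\Omega,\qquad u|_{\partial\Omega}=h,\qquad u(0)=u_0 .
\end{equation}
Here $I,f,g,h,u_0$ are known. The unknown is $q^*\in\Qad$, and $z=z_{q^*}$ is the exact state. The following conditions hold throughout.

\begin{assumption}\label{ass:A}\quad
\begin{enumerate}[label=(A\arabic*)]
\item The function $f=f(\lambda,u)$ is smooth on $I\times\R$ and nondecreasing in $u$.
\item The solution $y$ of \eqref{model} with $f$ replaced by $0$ is bounded on $(0,\infty)\times\Omega$, and so are $D_ty$, $\nabla y$ and $\nabla^2y$.
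\end{enumerate}
\end{assumption}

\subsubsection*{Notation}
\begin{itemize}[label=]
\item $H=L^2(\Omega)$ has norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$.
\item $A=-\Delta$ carries homogeneous Dirichlet conditions, and $X^j$ is the associated scale with norms $\|v\|_j=\|A^{j/2}v\|$. Thus $X^1=H^1_0$, $X^2=H^2\cap H^1_0$ and $X^{-j}=(X^j)^*$. The same symbols are used for functions with values in a Hilbert space.
\item $\xi=A^{-1}1$ is smooth and comparable to $\dist(\cdot,\partial\Omega)$.
\item $p>\max\{d,2\}$ is a fixed finite exponent, and $\Omega'$ is a nonempty open set with closure in $\Omega$.
\item $J$ is a compact interval containing the values of all $z_q$, $q\in\Qad$. It exists by Auxiliary result \ref{aux:reg}.
\item $c,C>0$ are constants that do not depend on time, the noise, the estimator or the seminorm $\ell$ below.
\end{itemize}

Fix $a\in\{1,2\}$ and let $Z=X^{2-a}$. So $Z=H^1_0$ for $a=1$ and $Z=L^2$ for $a=2$. The data $z^\delta$ satisfy
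\begin{equation}\label{noise}
\|z^\delta-z\|_\cZ:=\sup_{t\ge0}\|z^\delta-z\|_{L^2(t,t+1;Z)}\le\delta .
\end{equation}
An \emph{estimator} $\cE$ is any map from data to functions $q:[0,\infty)\to H$. It is \emph{online} if $q(t)$ depends only on the data up to time $t$. It is \emph{exact} if, for every $\hat q\in\Qad^\infty$, the data $z_{\hat q}$ produce $q(t)\rightharpoonup\hat q$ in $H$ as $t\to\infty$. This is weaker than the convergence established in \cite[Proposition 2.1]{KN}. For a continuous seminorm $\ell$ on $H$, the noise error at $q^*$ is
\[
\err_\ell(\cE,\delta)=\sup_{\|z^\delta-z\|_\cZ\le\delta}\ \limsup_{t\to\infty}\ \ell(q(t)-q^*).
\]
We use the subscripts $\Omega$ and $\Omega'$ when $\ell$ is the norm of $L^2(\Omega)$ or $L^2(\Omega')$.

\subsection{The relaxed adaptive system}
Choose a separable Hilbert space $Y$, maps $\Phi\in C^\infty(\R;Y)$ and $\Psi\in C^3(I;Y)$, and a vector $\iota\in Y$ with
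\begin{equation}\label{factor}
f(\lambda,u)=\Phi(u)\cdot\Psi(\lambda),\qquad \iota\cdot\Psi(\lambda)=\lambda .
\end{equation}
This is always possible. Take $Y=H^4(I)\subset C^{3,1/2}(I)$ and $\Phi(u)=f(\cdot,u)$, let $\Psi(\lambda)$ represent evaluation at $\lambda$, and let $\iota$ be the identity function. We say that the law has finite rank if $Y$ can be taken finite dimensional. Put
\[
K=\Big\{\int_I\Psi\,d\nu:\ \nu\text{ a probability measure}\Big\},\qquad
\cK=\{\kappa\in L^2(\Omega;Y):\ \kappa(x)\in K\text{ a.e.}\},
\]
and $\theta^*=\Psi(q^*)\in\cK$. The set $K$ is compact and convex.

Let $\Lambda=A^{1-a}$, and let $\Phi^\delta=\Phi(\Pi_Jz^\delta)$, where $\Pi_J$ clips values to $J$. The \emph{relaxed MRAS} is
\begin{align}
&D_tu-\Delta u+\Phi^\delta\cdot\theta=g,\qquad u|_{\partial\Omega}=h,\label{mras-1}\\
&A^{-a}D_t\theta+N_\cK(\theta)\ni\Phi^\delta\,\Lambda(u-z^\delta),\label{mras-2}\\
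&(u,\theta)(0)=(u_0,\theta_0),\qquad q(t)=\iota\cdot\theta(t).\label{mras-3}
\end{align}
Here $\theta_0\in\cK$ is arbitrary and $N_\cK$ is the normal cone. Section \ref{sec:solv} gives the precise meaning of \eqref{mras-2}. We denote this estimator by $\cE_{\rm rel}$. It uses no derivative of the data and does not depend on $\delta$.

Both of our bounds are expressed through
\begin{equation}\label{bench}
B_\ell(\rho)=\sup\{\ell(\iota\cdot\kappa-q^*):\ \kappa\in\cK,\ \|\kappa-\theta^*\|_{-a}\le\rho\}.
\end{equation}
This function is nondecreasing. Replacing $\kappa$ by $\theta^*+(\kappa-\theta^*)/L$ shows that
\begin{equation}\label{scale}
B_\ell(L\rho)\le L\,B_\ell(\rho)\qquad\text{for } L\ge1 .
\end{equation}

Each upper bound will specify which of the following conditions it needs. The lower bounds need neither.

\begin{assumption}\label{ass:E}
For some $T,\mu>0$ and all $t\ge0$, $x\in\Omega$:
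\begin{enumerate}[label=(E\arabic*)]
\item\label{E1} $\dim Y<\infty$, and $\displaystyle\int_t^{t+T}\Phi(z(s,x))\Phi(z(s,x))^\top ds\ge\mu\,{\rm Id}$.
\item\label{E2} On $I\times J$ one has $f_\lambda>0$ and the twist condition $\partial_\lambda\partial_u\log f_\lambda\ne0$. Moreover,
\begin{equation}\label{move}
\min_{b\in\R}\int_t^{t+T}(z(s,x)-b)^2\,ds\ge\mu .
\end{equation}
\end{enumerate}
\end{assumption}

\subsection*{Discussion of assumptions}
\begin{remark}
Condition \ref{E1} is the usual persistence of excitation, imposed at each point. Its inequality cannot hold in infinite dimensional $Y$, since the integral is a compact operator. In \ref{E2}, the state only has to keep moving.
\end{remark}

\begin{remark}
The inequality $f_\lambda>0$ gives the coercivity assumed in \cite{KN}, for parameters in $\Qad$. Given this inequality, $\partial_\lambda\partial_u\log f_\lambda$ vanishes identically exactly when
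\begin{equation}\label{rankone}
f(\lambda,u)=f_0(u)+\phi(u)\psi(\lambda)\quad\text{on } I\times J,\qquad \psi\text{ monotone}.
\end{equation}
Proposition \ref{prop:lower}(iii) shows that such laws, and also stationary states, rule out a vanishing $L^2$ error at parameters that stay away from $\partial I$. So neither the twist condition nor \eqref{move} can simply be dropped from the rate results.
\end{remark}

\section{Lower bounds}\label{sec:lower}
The estimate of \cite{KN} involves the $H^1_0$ error of the smoothed data and the $L^2$ error of their time derivative. To cover both, we also consider the stronger noise norm
\[
\|\eta\|_\sharp=\sup_{t\ge0}\big(\|\eta(t)\|_1+\|D_t\eta\|_{L^2(t,t+1;H)}\big).
\]

\begin{proposition}\label{prop:lower}
Let Assumption \ref{ass:A} hold, let $q^*\in\Qad$, and let $\cE$ be exact.
\begin{enumerate}[label=(\roman*)]
\item For all $\delta>0$ and all continuous seminorms $\ell$, one has $\err_\ell(\cE,\delta)\ge c\,B_\ell(\delta)$.
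\item For $0<\delta\le1$, one has $B_\Omega(\delta)\ge c\,\delta^{1/(a+2)}$ and $B_{\Omega'}(\delta)\ge c\,\delta^{1/2}$.
\item Suppose that a measurable $\tau:\Omega\to[0,1]$ satisfies
\begin{equation}\label{mix}
f(q^*,z)=\tau f(q_+,z)+(1-\tau)f(q_-,z)\quad\text{a.e. in }(0,\infty)\times\Omega .
\end{equation}
Then $\err_\Omega(\cE,\delta)\ge\|\dist(q^*,\partial I)\|$ for every $\delta>0$. Condition \eqref{mix} holds for the laws \eqref{rankone}. It also holds if $z$ is stationary and $f_\lambda>0$ on $I\times J$.
\item If $\|\cdot\|_\cZ$ is replaced by $\|\cdot\|_\sharp$ in the definition of $\err$, then (iii) remains true, and $\err_\Omega(\cE,\delta)\ge c\,\delta^{1/3}$ for $0<\delta\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Exact data for one parameter can be noisy data for another. Since $\ell$ is weakly lower semicontinuous, exactness gives
\begin{equation}\label{confuse}
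\err_\ell(\cE,\delta)\ge\ell(\hat q-q^*)\qquad\text{if }\hat q\in\Qad^\infty\text{ and }\|z_{\hat q}-z\|_\cZ\le\delta .
\end{equation}
The same holds with $\|\cdot\|_\sharp$. Auxiliary results \ref{aux:tools}(i) and \ref{aux:forward} yield
\begin{equation}\label{forward}
\|z_{\hat q}-z\|_\cZ\le C_0\|\Psi(\hat q)-\theta^*\|_{-a},
\end{equation}
with $C_0$ independent of $\hat q,q^*\in\Qad$.

(i) Let $\kappa\in\cK$ with $\|\kappa-\theta^*\|_{-a}\le\delta/(2C_0)$. By Auxiliary result \ref{aux:tools}(iii), there are $q_n\in\Qad^\infty$ such that $\Psi(q_n)\to\kappa$ weakly in $L^2$ and strongly in $X^{-a}$. For large $n$, \eqref{confuse} applies to $q_n$. Since $q_n=\iota\cdot\Psi(q_n)\rightharpoonup\iota\cdot\kappa$, we get $\err_\ell(\cE,\delta)\ge\ell(\iota\cdot\kappa-q^*)$. Take the supremum over $\kappa$ and use \eqref{scale}.

(ii) For a measurable set $S\subset\Omega$, let $q_S(x)$ be an endpoint of $I$ farthest from $q^*(x)$ if $x\in S$, and let $q_S=q^*$ elsewhere. Then $|q_S-q^*|\ge|I|/2$ on $S$, and Auxiliary result \ref{aux:tools}(ii) gives
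\[
\|\Psi(q_S)-\theta^*\|_{-a}\le C\|1_S\|_{-a}.
\]
First take the layer $S_\epsilon=\{\dist(\cdot,\partial\Omega)<\epsilon\}$ with $\epsilon$ small. For $v\in H_0^1$, integration along the normals gives $\int_{S_\epsilon}|v|\le C\epsilon\int_{S_\epsilon}|\nabla v|$. The last integral is at most $C\epsilon^{1/2}\|v\|_1$. For $v\in X^2$ it is at most $C\epsilon\|v\|_2$, by the trace theorem on the surfaces parallel to $\partial\Omega$. Hence
\begin{equation}\label{layer}
\|1_{S_\epsilon}\|_{-a}\le C\epsilon^{(a+2)/2},\qquad\|q_{S_\epsilon}-q^*\|\ge c\,\epsilon^{1/2}.
\end{equation}
The choice $\epsilon=c\,\delta^{2/(a+2)}$ proves the first bound.

Next take ever finer periodic stripes $S^n$ of volume fraction $\delta$, so that $1_{S^n}\rightharpoonup\delta$. For large $n$ we have $\|1_{S^n}\|_{-a}\le C\delta$ and $|S^n\cap\Omega'|\ge c\,\delta$. With \eqref{scale}, this proves the second bound.

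(iii) Put $\kappa=\tau\Psi(q_+)+(1-\tau)\Psi(q_-)$. Mollifying fine mixtures of the values $q_\pm$ gives $q_n\in\Qad^\infty$ with $\Psi(q_n)\to\kappa$ in $X^{-1}$ and $\|\dist(q_n,\partial I)\|\to0$. By \eqref{mix},
\[
f(q_n,z)-f(q^*,z)=\Phi(z)\cdot(\Psi(q_n)-\kappa).
\]
This tends to zero in $X^{-1}$ uniformly in time, and its time derivative is uniformly bounded. Auxiliary result \ref{aux:forward} shows that $z_{q_n}-z\to0$ in both noise norms. Now \eqref{confuse} gives the claim. In the two special cases, \eqref{mix} follows from monotonicity in $\lambda$.

(iv) The first claim has just been proved. For the second, choose $q_\epsilon\in\Qad^\infty$ with $\|q_\epsilon-q_{S_\epsilon}\|\le\epsilon^{3/2}$. The function $F=f(q_\epsilon,z)-f(q^*,z)$ satisfies $|F|+|D_tF|\le C|q_\epsilon-q^*|$. For small $\epsilon$, \eqref{layer} and Auxiliary results \ref{aux:tools}(ii) and \ref{aux:forward} therefore give
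\begin{equation}\label{layersharp}
\|z_{q_\epsilon}-z\|_\sharp\le C\epsilon^{3/2},\qquad\|q_\epsilon-q^*\|\ge c\,\epsilon^{1/2}.
\end{equation}
Apply \eqref{confuse} with $\epsilon=c\,\delta^{2/3}$.
\end{proof}

\begin{remark}
The obstruction also applies to square integrable noise, which is the case $p=2$ of \cite[Proposition 2.3]{KN}. Suppose that an online estimator satisfies, for all $q^*\in\Qad^\infty$ and all data $z+\eta$,
\[
\|q(t)-q^*\|\le C_1e^{-\omega t}+C(q^*)\big(\|\eta\|_{L^2(0,\infty;H^1_0)}+\|D_t\eta\|_{L^2(0,\infty;H)}\big)^\gamma ,
\]
with $C_1,\omega,\gamma>0$ independent of $q^*$. Then $\gamma\le1/3$.

Indeed, let $t_\epsilon=\omega^{-1}\log(1/\epsilon)$, and let $\eta$ be $z_{q_\epsilon}-z$, cut off linearly on $[t_\epsilon,t_\epsilon+1]$. Up to time $t_\epsilon$ the data are exact for $q_\epsilon$, so $\|q(t_\epsilon)-q_\epsilon\|\le C_1\epsilon$. By \eqref{layersharp},
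\[
c\,\epsilon^{1/2}\le2C_1\epsilon+C\big(\epsilon^{3/2}|\log\epsilon|^{1/2}\big)^\gamma ,
\]
and we let $\epsilon\to0$.
\end{remark}

For parameters of low smoothness, a lower bound holds without exactness.

\begin{proposition}\label{prop:minimax}
Let Assumption \ref{ass:A} hold, let $0<\alpha\le1$, and let $\bar q$ be the midpoint of $I$. For all small $\delta>0$ and every estimator $\cE$, which may depend on $\delta$ and $\alpha$, there is $q^*\in\Qad^\infty$ with $\|q^*-\bar q\|_{H^\alpha}\le1$ at which
\[
\err_{\Omega'}(\cE,\delta)\ge c\,\delta^{\alpha/(\alpha+a)} .
\]
\end{proposition}

\begin{proof}
For a small fixed $c_1>0$ and $k\ge1$, the functions $q^\pm=\bar q\pm c_1k^{-\alpha}\sin kx_1$ belong to the stated class. The difference $\Psi(q^+)-\Psi(q^-)$ is a periodic function of $kx_1$ with mean zero and size at most $Ck^{-\alpha}$. Test it with $v\in X^a$ and integrate by parts $a$ times in $x_1$. For $a=2$, the boundary term is controlled by the trace of $\nabla v$. This gives
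\[
\|\Psi(q^+)-\Psi(q^-)\|_{-a}\le Ck^{-\alpha-a}.
\]
Choose $k^{-\alpha-a}=c\,\delta$. By \eqref{forward}, the data $z_{q^+}$ satisfy \eqref{noise} for both parameters. At one of them the error is at least $\frac12\|q^+-q^-\|_{L^2(\Omega')}\ge c\,k^{-\alpha}$.
\end{proof}

\section{Convergence analysis of the error system}\label{sec:upper}
Let $(u,\theta)$ solve \eqref{mras-1}--\eqref{mras-3}, and put
\[
r=u-z,\qquad\vartheta=\theta-\theta^*,\qquad\eta=z^\delta-z,\qquad d^\delta=\Phi^\delta-\Phi(z).
\]
Then $|d^\delta|\le C|\eta|$, $r(0)=0$, and
\begin{equation}\label{err-1}
D_tr+Ar=-\Phi^\delta\cdot\vartheta-d^\delta\cdot\theta^*=-\Phi(z)\cdot\vartheta-d^\delta\cdot\theta .
\end{equation}
We use the update law only through the following inequality, proved in Section \ref{sec:solv}. For all $\kappa\in\cK$ and $s\le s'$,
\begin{equation}\label{err-2}
\|\theta(s')-\kappa\|_{-a}^2-\|\theta(s)-\kappa\|_{-a}^2\le2\int_s^{s'}\big(\Phi^\delta\cdot(\theta-\kappa),\Lambda(r-\eta)\big)\,dt .
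\end{equation}
The noisy function $\Phi^\delta$ need not be a multiplier on $X^{-a}$. However, $\Phi(z)$ is one, and $\theta-\kappa$ is bounded pointwise. Therefore
\begin{equation}\label{mult}
\|\Phi^\delta\cdot(\theta-\kappa)\|_{-a}\le C\big(\|\theta-\kappa\|_{-a}+\|\eta\|_Z\big).
\end{equation}
Note also that $\|\Lambda v\|_a=\|v\|_Z$.

\subsection{Convergence of $(r,\vartheta)$}
We assume \ref{E1}, or \ref{E2} together with $q^*\in W^{2,p}(\Omega)$. Fix a window $[t_0,t_1]$ with $t_1=t_0+T$, and set
\[
R=\|r\|_{L^2(t_0,t_1;Z)},\qquad N=\|\eta\|_{L^2(t_0,t_1;Z)}\le\sqrt{T+1}\,\delta .
\]

\subsubsection*{Drift of the estimate}
Let $D=\max_{[t_0,t_1]}\|\theta-\theta(t_0)\|_{-a}$. Taking $\kappa=\theta(t_0)$ and $s=t_0$ in \eqref{err-2}, and using \eqref{mult}, gives $D^2\le C(D+N)(R+N)$. Hence
\begin{equation}\label{drift}
D\le C(R+N).
\end{equation}

\subsubsection*{Weighted residuals}
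For a bounded function $w$ on $[t_0,t_1]\times\Omega$ and $\kappa\in\cK$, define
\[
G_w[\kappa]=\int_{t_0}^{t_1}w\,\Phi(z)\cdot(\kappa-\theta^*)\,dt .
\]
Call $w$ a \emph{weight} if $w(t_0)=w(t_1)=0$ and $\sup_t\|w(t)\|_{W^{2,p}}+\|D_tw\|_{L^\infty}\le C$. By \eqref{err-1} and integration by parts in time, every weight satisfies
\[
G_w[\theta(t_0)]=\int_{t_0}^{t_1}\Big(r\,D_tw-w\,Ar-w\,d^\delta\cdot\theta-w\,\Phi(z)\cdot(\theta-\theta(t_0))\Big)\,dt .
\]
Estimate the first and third terms in $H$. For the other two, use Auxiliary result \ref{aux:tools}(i), the identity $\|Ar\|_{-a}=\|r\|_Z$, and \eqref{drift}. This yields
\begin{equation}\label{resid}
\|G_w[\theta(t_0)]\|_{-a}\le C(R+N).
\end{equation}

\subsubsection*{Recovery of the parameter error}
We claim that
\begin{equation}\label{observe}
\max_{[t_0,t_1]}\|\vartheta\|_{-a}\le C(R+N).
\end{equation}
By \eqref{drift}, it suffices to estimate $\vartheta(t_0)$. Let $\chi(t)=6T^{-3}(t-t_0)(t_1-t)$, which has integral one. The integrands in Assumption \ref{ass:E} are bounded, so sufficiently short intervals at the two ends of the window contribute at most $\mu/2$. Both excitation inequalities therefore remain true, with another positive constant, after the factor $\chi$ is inserted.

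Under \ref{E1}, the matrix $\Gamma=\int_{t_0}^{t_1}\chi\,\Phi(z)\Phi(z)^\top dt$ is uniformly positive definite. By Auxiliary result \ref{aux:reg}, both $\Gamma$ and $\Gamma^{-1}$ are bounded in $W^{2,p}$. The components of $\chi\,\Gamma^{-1}\Phi(z)$ are thus weights. The corresponding functions $G_w[\theta(t_0)]$ are the components of $\vartheta(t_0)$, so \eqref{resid} proves \eqref{observe}.

Under \ref{E2}, let $\pm$ be the sign of $\partial_\lambda\partial_u\log f_\lambda$, and put
\[
\bar z=\int_{t_0}^{t_1}\chi z\,dt,\qquad w_1=\frac{\chi}{f_\lambda(q^*,z)},\qquad w_2=\pm\frac{\chi\,(z-\bar z)}{f_\lambda(q^*,z)} .
\]
We first derive two pointwise inequalities, which need no regularity of $q^*$. Fix $\kappa\in\cK$ and a point $x$. Write $\kappa(x)=\int\Psi\,d\nu$ and set
\[
e=\int(\lambda-q^*)\,d\nu=\iota\cdot\kappa-q^*,\qquad\sigma=\int(\lambda-q^*)^2\,d\nu\ge e^2 .
\]
The normalized residual $\varphi(\lambda,u)=(f(\lambda,u)-f(q^*,u))/f_\lambda(q^*,u)$ satisfies, on $I\times J$,
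\[
\pm\partial_u\varphi(\lambda,u)=\int_{q^*}^\lambda\frac{f_\lambda(\lambda',u)}{f_\lambda(q^*,u)}\int_{q^*}^{\lambda'}\big|\partial_\lambda\partial_u\log f_\lambda(\lambda'',u)\big|\,d\lambda''\,d\lambda'\ge c\,(\lambda-q^*)^2 .
\]
Since $\int\chi(z-\bar z)\,dt=0$ and $\int\chi(z-\bar z)^2dt\ge c$, we obtain
\begin{equation}\label{cert}
G_{w_2}[\kappa]=\pm\int_I\int_{t_0}^{t_1}\chi\,(z-\bar z)\big(\varphi(\lambda,z)-\varphi(\lambda,\bar z)\big)\,dt\,d\nu\ge c\,\sigma .
\end{equation}
Taylor's formula in $\lambda$ gives $|G_{w_1}[\kappa]-e|\le C\sigma$ and $|\kappa-\theta^*-e\,\Psi'(q^*)|\le C\sigma$. Hence
\begin{equation}\label{dominate}
\big|\kappa-\theta^*-G_{w_1}[\kappa]\,\Psi'(q^*)\big|\le C\,G_{w_2}[\kappa]\qquad\text{a.e. in }\Omega .
\end{equation}

Now we use $q^*\in W^{2,p}$. Then $w_1$ and $w_2$ are weights, and $\Psi'(q^*)\in W^{2,p}(\Omega;Y)$. By Auxiliary result \ref{aux:tools}(i) and (ii), the pointwise bound \eqref{dominate} passes to the negative norm:
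\[
\|\kappa-\theta^*\|_{-a}\le C\big(\|G_{w_1}[\kappa]\|_{-a}+\|G_{w_2}[\kappa]\|_{-a}\big).
\]
Thus two scalar residuals control the whole $Y$-valued error. With $\kappa=\theta(t_0)$ and \eqref{resid}, this proves \eqref{observe}.

\subsubsection*{Decay of the energy}
Let $E=\|\vartheta\|_{-a}^2+\|r\|_{1-a}^2$. Test the first form of \eqref{err-1} with $2\Lambda r$, and add \eqref{err-2} with $\kappa=\theta^*$. The terms $(\Phi^\delta\cdot\vartheta,\Lambda r)$ cancel. For $t_0\le s\le s'\le t_1$, \eqref{mult} and \eqref{observe} give
\begin{align}
E(s')-E(s)+2\int_s^{s'}\|r\|_Z^2\,dt
&\le-2\int_s^{s'}\Big((\Phi^\delta\cdot\vartheta,\Lambda\eta)+(d^\delta\cdot\theta^*,\Lambda r)\Big)\,dt\nonumber\\
&\le CN(R+N)\le R^2+CN^2 .\label{energy}
\end{align}
Over the whole window, this reads
\begin{equation}\label{window}
E(t_1)+R^2\le E(t_0)+CN^2 .
\end{equation}
Next take $s'=t_1$ in \eqref{energy} and average over $s$. By \eqref{observe} and $\|r\|_{1-a}\le C\|r\|_Z$, we get $E(t_1)\le C_2(R^2+N^2)$. Together with \eqref{window}, this implies
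\[
(1+C_2^{-1})\,E(t_1)\le E(t_0)+C\delta^2 .
\]
Inside the window, \eqref{energy} and \eqref{window} give $E\le2E(t_0)+C\delta^2$. Since $E(0)\le C$, iteration over consecutive windows proves part (i) of the following result. Part (ii) then follows from \eqref{bench} and \eqref{scale}, and part (iii) from \eqref{scale} and Proposition \ref{prop:lower}(i).

\begin{proposition}\label{prop:upper}
Let Assumption \ref{ass:A} hold and let $q^*\in\Qad$. Assume either \ref{E1}, or \ref{E2} and $q^*\in W^{2,p}(\Omega)$. Then there are $C,\omega>0$ such that the following statements hold for every $\theta_0\in\cK$ and every continuous seminorm $\ell$ on $H$.
\begin{enumerate}[label=(\roman*)]
\item For all $\delta\ge0$, all data satisfying \eqref{noise} and all $t\ge0$,
\[
\|\theta(t)-\theta^*\|_{-a}+\|u(t)-z(t)\|_{1-a}\le C(e^{-\omega t}+\delta).
\]
\item Under the same conditions, $\ell(q(t)-q^*)\le C\,B_\ell(e^{-\omega t}+\delta)$.
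\item For every exact estimator $\cE$ and every $\delta>0$,
\[
\err_\ell(\cE_{\rm rel},\delta)\le C\,\err_\ell(\cE,\delta).
\]
\end{enumerate}
The constants depend on $q^*$ only through $T$, $\mu$ and, in the second case, $\|q^*\|_{W^{2,p}}$. If the hypotheses hold at every $q^*\in\Qad^\infty$, then $\cE_{\rm rel}$ is itself exact.
\end{proposition}

\subsection{Rates with respect to the noise level}
To turn Proposition \ref{prop:upper} into rates, we estimate $B_\ell$ from above.

\begin{proposition}\label{prop:rates}
Let Assumption \ref{ass:A} and \ref{E2} hold, and let $q^*\in\Qad$.
\begin{enumerate}[label=(\roman*)]
\item If $q^*\in W^{2,p}(\Omega)$, then $B_\Omega(\rho)\le C\rho^{1/(a+2)}$ and $B_{\Omega'}(\rho)\le C\rho^{1/2}$. Hence the relaxed MRAS satisfies
\[
\|q(t)-q^*\|\le C(e^{-\omega t}+\delta)^{1/(a+2)},\qquad\|q(t)-q^*\|_{L^2(\Omega')}\le C(e^{-\omega t}+\delta)^{1/2},
\]
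and no exact estimator has a better order in $\delta$ at $q^*$.
\item Without any regularity of $q^*$, $B_\Omega(\rho)\to0$ as $\rho\to0$. If $q^*\in H^\alpha(\Omega)$ with $0<\alpha\le1$, then $B_{\Omega'}(\rho)\le C\rho^{\alpha/(\alpha+a)}$. If \ref{E1} holds as well, these bounds apply to the relaxed MRAS through Proposition \ref{prop:upper}(ii).
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $0<\rho\le1$. Let $\kappa\in\cK$ with $\|\kappa-\theta^*\|_{-a}\le\rho$, and let $e=\iota\cdot\kappa-q^*$. We use the window $[0,T]$.

(i) By \eqref{cert} we have $e^2\le CG_{w_2}[\kappa]$, and $\|G_{w_2}[\kappa]\|_{-a}\le C\rho$. Thus
\[
\int_\Omega v\,e^2\,dx\le C\rho\,\|v\|_a\qquad\text{for all } 0\le v\in X^a .
\]
The choice $v=\xi$ gives the interior bound. Since $|e|\le|I|$, the layer $S_\epsilon$ contributes at most $C\epsilon$ to $\|e\|^2$. For $a=2$, the choice $v=\xi$ therefore gives $\|e\|^2\le C(\epsilon+\rho/\epsilon)$. For $a=1$, the choice $v=\min\{\dist(\cdot,\partial\Omega)/\epsilon,1\}$ gives $\|e\|^2\le C(\epsilon+\rho\,\epsilon^{-1/2})$. In both cases take $\epsilon=\rho^{2/(a+2)}$. Optimality follows from Proposition \ref{prop:lower}(i) and (ii).

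(ii) Let $\hat q\in\Qad^\infty$, and let $\hat w$ be $w_2$ with $\hat q$ in place of $q^*$ in the denominator. Then $|\hat w-w_2|\le C|\hat q-q^*|$, while $|\Phi(z)\cdot(\kappa-\theta^*)|\le C\sigma^{1/2}$. From \eqref{cert} and Young's inequality,
\[
c\,e^2\le c\,\sigma\le G_{\hat w}[\kappa]+C|\hat q-q^*|^2 .
\]
The chain rule gives $\|\xi\hat w\,\Phi(z)\|_a\le C(1+\|\hat q\|_{H^a})$ at all times. For $a=2$ this uses the Gagliardo--Nirenberg inequality $\|\nabla\hat q\|_{L^4}^2\le C\|\hat q\|_{L^\infty}\|\hat q\|_{H^2}$. Testing with $\xi$, we find
\[
\int_\Omega\xi e^2\,dx\le C\big(\rho\,(1+\|\hat q\|_{H^a})+\|\hat q-q^*\|^2\big).
\]
The first claim follows because $\Qad^\infty$ is dense in $\Qad$ and $|e|\le|I|$. For the second, extend $q^*$ to $H^\alpha(\R^d)$, clip it to $I$, and mollify at scale $\epsilon$. This gives $\|\hat q-q^*\|\le C\epsilon^\alpha$ and $\|\hat q\|_{H^a}\le C\epsilon^{\alpha-a}$. Choose $\epsilon=\rho^{1/(\alpha+a)}$.
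\end{proof}

\subsection{Unique solvability of the adaptive system}\label{sec:solv}
We work on an arbitrary finite interval $[0,t_*]$. Only Assumption \ref{ass:A} and $z^\delta\in L^2(0,t_*;H)$ are needed.

\begin{enumerate}
\item \emph{Meaning of the update law.}
The set $\cK$ is convex and closed in the Hilbert space $X^{-a}$. Let $b\in L^2(0,t_*;X^a)$ be $Y$-valued and let $\theta_0\in\cK$. By \cite[Th\'eor\`eme 3.6]{Brezis}, applied to the indicator function of $\cK$ and the forcing $A^ab$, there is a unique $\theta\in H^1(0,t_*;X^{-a})$ with values in $\cK$ such that $\theta(0)=\theta_0$ and
\[
(D_t\theta,\kappa-\theta)_{-a}\ge(b,\kappa-\theta)\qquad\text{for all }\kappa\in\cK\text{ and a.e. }t .
\]
Adding these inequalities for two solutions gives, for $s\le s'$,
\begin{equation}\label{contr}
\|(\theta_1-\theta_2)(s')\|_{-a}^2-\|(\theta_1-\theta_2)(s)\|_{-a}^2\le2\int_s^{s'}(b_1-b_2,\theta_1-\theta_2)\,dt .
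\end{equation}
Since $\cK$ is bounded in $L^2$, the map $b\mapsto\theta$ extends uniquely to a continuous map
\[
\mathcal S:L^2(0,t_*;L^2(\Omega;Y))\to C([0,t_*];X^{-a}).
\]
Its values lie in $\cK$ at all times. Inequality \eqref{contr} persists, because convergence in $X^{-a}$ implies weak $L^2$ convergence on $\cK$. We read \eqref{mras-2} as $\theta=\mathcal S(\Phi^\delta\Lambda(u-z^\delta))$. Taking $b_2=0$ and $\theta_2\equiv\kappa$ in \eqref{contr} proves \eqref{err-2}.

\item \emph{Existence.}
For $\hat u\in L^2(0,t_*;H)$, put $\theta=\mathcal S(\Phi^\delta\Lambda(\hat u-z^\delta))$, and let $u$ solve the linear equation \eqref{mras-1}. Since $|\Phi^\delta\cdot\theta|\le C$, the function $u-y$ lies in a fixed bounded subset of $H^1(0,t_*;H)\cap L^2(0,t_*;X^2)$. Such a set is relatively compact in $L^2(0,t_*;H)$. If $\hat u_n\to\hat u$, then $\Phi^\delta\cdot\theta_n\rightharpoonup\Phi^\delta\cdot\theta$, and so $u_n\to u$. Schauder's theorem gives a fixed point of $\hat u\mapsto u$.

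\item \emph{Uniqueness.}
For two solutions, test the difference of the state equations with $2\Lambda(u_1-u_2)$ and add \eqref{contr}. The coupling terms cancel. Hence $\|\theta_1-\theta_2\|_{-a}^2+\|u_1-u_2\|_{1-a}^2$ is nonincreasing, and it vanishes initially.
\end{enumerate}
As $t_*$ is arbitrary, the solution is global and $\cE_{\rm rel}$ is online.

\section{Examples}\label{sec:ex}
We first give one experiment that satisfies \eqref{move} for all $q^*\in\Qad$ with the same constants. Suppose that $f\ge0$ on $I\times[2,\infty)$, let $M=\max_{I\times[2,4]}f$, and take
\begin{equation}\label{experiment}
g=M+k_0\cos k_0t,\qquad h=3+\sin k_0t,\qquad u_0=3+M\xi .
\end{equation}
Then $y=3+\sin k_0t+M\xi$ is a supersolution of \eqref{model}, and $3+\sin k_0t$ is a subsolution. So we can take $J=[2,4+M\max\xi]$.

The difference $z-y$ solves a heat equation with zero initial and boundary values, and with a source bounded independently of $k_0$ and $q^*$. It is therefore H\"older continuous with constants independent of both \cite{LSU}. Let $T=2\pi/k_0$, and fix $k_0$ so large that $z-y$ varies by at most $1/4$ over any time interval of length $T$. Then \eqref{move} holds with $\mu=(2^{-1/2}-1/4)^2\,T$. We use this experiment in the rest of the section.

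\subsection{Identification of a potential with nonlinear perturbation}
Let $q_->0$ and consider the law of \cite[Section 3.1]{KN},
\begin{equation}\label{KNlaw}
f(\lambda,u)=\lambda u+|\lambda|^{2/3}\lambda\,u^3 .
\end{equation}
It has the factorization $Y=\R^2$, $\Phi(u)=(u,u^3)$, $\Psi(\lambda)=(\lambda,\lambda^{5/3})$, $\iota=(1,0)$. Both parts of Assumption \ref{ass:E} hold.
\begin{enumerate}
\item[\ref{E1}] The Gram matrix has bounded trace. Its determinant is
\[
\frac12\int_t^{t+T}\!\!\int_t^{t+T}z(s)^2z(s')^2\big(z(s)^2-z(s')^2\big)^2\,ds\,ds',
\]
which is bounded below by \eqref{move} and $z\ge2$.
\item[\ref{E2}] With $m=\frac53\lambda^{2/3}$, we have $f_\lambda=u(1+mu^2)>0$ and
\[
\partial_\lambda\partial_u\log f_\lambda=\frac{2u\,m'(\lambda)}{(1+mu^2)^2}>0 .
\]
\end{enumerate}
Hence $\cE_{\rm rel}$ is exact, and it is optimal up to a constant among exact estimators at every $q^*\in\Qad$. Its $L^2$ error tends to zero with $\delta$, and has exact order $\delta^{1/(a+2)}$ when $q^*\in W^{2,p}$. On the $H^\alpha$ balls of Proposition \ref{prop:minimax}, $0<\alpha\le1$, its interior error has the optimal order among all estimators, including those that know $\delta$ and $\alpha$.

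For comparison, the system of \cite{KN} with input $\tilde z$ and $\mathcal C=m_1(t)A$ reads
\begin{equation}\label{KNsys}
\begin{aligned}
&D_tq+D_t\tilde z-\Delta\tilde z+f(q,\tilde z)-g=f_\lambda(\tilde q,\tilde z)(u-\tilde z),\\
&D_tu-\Delta\tilde z+f(q,\tilde z)+m_1(t)A(u-\tilde z)=g .
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:KN}
Let $d=3$, let $f$ be given by \eqref{KNlaw}, and let $q^*\in\Qad$. Suppose that $\tilde q$ is bounded and $m_1(t)\ge m_0>0$. There are stationary functions $\eta_k\in H_0^1$ with $\eta_k\to0$ in $C^1(\overline\Omega)$ such that every global solution of \eqref{KNsys} with $\tilde z=z+\eta_k$ satisfies
\[
\limsup_{t\to\infty}\|q(t)-q^*\|\ge c\qquad\text{for all large }k .
\]
\end{proposition}

\begin{proof}
Let $v_k=\sin kx_1$ and $\eta_k=A^{-1}v_k$. Then $\eta_k\rightharpoonup0$ in $W^{2,p}$, and so $\eta_k\to0$ in $C^1(\overline\Omega)$. With $\tilde r=u-\tilde z$ and $P=f(q,\tilde z)-f(q^*,z)$, the system becomes
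\[
D_tq+v_k+P=f_\lambda(\tilde q,\tilde z)\,\tilde r,\qquad D_t\tilde r+m_1A\tilde r=-v_k-P .
\]
Suppose that $\epsilon=\limsup_t\|q(t)-q^*\|\le1$, and let $o(1)$ refer to $k\to\infty$. H\"older's inequality gives $\limsup_t\|P\|_{L^{6/5}}\le C\epsilon+o(1)$. Since $L^{6/5}\subset X^{-1}$ and $\|v_k\|_{-1}\to0$, the second equation yields $\limsup_t\|\tilde r\|\le C\epsilon+o(1)$.

Test the first equation with $v_k$ and average over a long time interval. The term $D_tq$ drops out, because $q$ is bounded in $H$. We obtain $\|v_k\|^2\le C\epsilon+o(1)$, whereas $\|v_k\|^2\to|\Omega|/2$.
\end{proof}

\begin{remark}
The two laws with nonlinear parameter dependence in \cite{KAN} behave differently for $q_->0$. The modified Allen--Cahn law $\lambda u^3+\lambda^{5/3}u$ satisfies \ref{E1} and \ref{E2}, by computations like those above. The nonlinear potential law $(\lambda+\lambda^{5/3})u$ has the form \eqref{rankone}, so Proposition \ref{prop:lower}(iii) applies to it.
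\end{remark}

\begin{remark}
A change of sign in the twist can destroy the rates. The law $f=\lambda u+(1+(\lambda-1)^3)u^3$ on $I=[0,2]$ satisfies \ref{E1} and $f_\lambda>0$ on $I\times J$. At $q^*\equiv1$, however, \eqref{mix} holds with $\tau=1/2$. The relaxed MRAS is still optimal up to a constant, but the optimal $L^2$ error does not tend to zero.
\end{remark}

\subsection{Identification of a reaction order or a saturation constant}
Let $q_->0$ and consider
\[
f(\lambda,u)=u^\lambda\qquad\text{or}\qquad f(\lambda,u)=\frac{\lambda u}{1+\lambda u},
\]
continued smoothly and monotonically to $u<1$. Neither law has finite rank, since the functions $f(\lambda,\cdot)$ are linearly independent. Both satisfy $f_\lambda>0$ on $I\times J$, and $\partial_\lambda\partial_u\log f_\lambda$ equals $1/u$ and $-2/(1+\lambda u)^2$, respectively. So \ref{E2} holds. With $Y=H^4(I)$, the relaxed MRAS converges exponentially in $L^2$ for exact data at every $q^*\in\Qad\cap W^{2,p}$, and it attains the optimal noise error $\delta^{1/(a+2)}$ there.

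\section{Conclusions and outlook}
Under the hypotheses of Proposition \ref{prop:upper}, the smallest noise error of an exact estimator is $B_\ell(\delta)$ up to constants, and the relaxed MRAS attains it online. For the potential problem of \cite{KN}, with positive parameter bounds, a smooth parameter and a positive moving state, the exponent $1$ of the noise estimate has to be replaced by $1/3$. For unsmoothed $L^2$ data it is $1/4$. The loss from the interior exponent $1/2$ comes from the Dirichlet boundary.

Except for Proposition \ref{prop:minimax}, the lower bounds do not cover methods that accept a bias by smoothing at a scale tied to $\delta$. Such methods may be faster for smooth parameters. We have not treated partial observations or time dependent parameters. We have also not implemented the method. Each time step involves a projection in a negative Sobolev norm, and its efficient computation remains to be studied.

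\section*{Appendix}
Assumption \ref{ass:A} is in force.

\begin{auxiliary}\label{aux:reg}
For every $q\in\Qad$, problem \eqref{model} has a unique bounded solution, and
\[
\sup_{t\ge0}\|z_q(t)\|_{W^{2,p}}+\|D_tz_q\|_{L^\infty}\le C
\]
with $C$ independent of $q$.
\end{auxiliary}

\begin{proof}
The function $v=z_q-y$ has to solve $D_tv+Av+f(q,y+v)=0$ with $v(0)=0$. By monotonicity, $\pm\|f(q,y)\|_{L^\infty}\,\xi$ are a supersolution and a subsolution. So the unique local bounded solution is global and uniformly bounded. Then $f(q,z_q)$ is bounded, and $|v(s)|\le Cs$.

Let $v_s=v(\cdot+s)-v$ and $y_s=y(\cdot+s)-y$. Then
\[
D_tv_s+Av_s+\gamma\,(v_s+y_s)=0
\]
with a bounded coefficient $\gamma\ge0$. Comparison with constants gives $|v_s|\le\max\{\|v(s)\|_{L^\infty},\|y_s\|_{L^\infty}\}\le Cs$. Hence $D_tv$ and $Av$ are bounded, and elliptic regularity completes the proof.
\end{proof}

\begin{auxiliary}\label{aux:tools}
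Let $a\in\{1,2\}$.
\begin{enumerate}[label=(\roman*)]
\item For scalar or $Y$-valued functions, $\|m\,v\|_{\pm a}\le C\|m\|_{W^{2,p}}\|v\|_{\pm a}$. If both are $Y$-valued, $m\,v$ means the inner product.
\item If $F\in L^2(\Omega;Y)$, $G\in H$ and $|F|\le G$ a.e., then $\|F\|_{-a}\le\|G\|_{-a}$.
\item On $\cK$, weak convergence in $L^2$ is equivalent to convergence in $X^{-a}$. In this topology $\cK$ is compact, and $\Psi(\Qad^\infty)$ is dense in it.
\end{enumerate}
\end{auxiliary}

\begin{proof}
(i) For $X^a$, use the product rule with the embeddings $W^{2,p}\subset C^1(\overline\Omega)$ and $H^1\subset L^{2p/(p-2)}$. The case of $X^{-a}$ follows by duality.

(ii) The integral kernel $k_a$ of $A^{-a}$ is nonnegative, and
\[
\|F\|_{-a}^2=\int_\Omega\int_\Omega k_a(x,x')\,F(x)\cdot F(x')\,dx\,dx' .
\]

(iii) The set $\cK$ is bounded, closed and convex in $L^2$, hence weakly compact. The projections onto the first vectors of an orthonormal basis of $Y$ converge uniformly on the compact set $K$. With the compactness of the scalar embedding $H\subset X^{-a}$, this gives the equivalence.

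For density, approximate $\kappa\in\cK$ in $L^2$ by a simple function whose values are finite convex combinations $\sum_j\tau_j\Psi(\lambda_j)$. On each of its level sets, let $q$ take the values $\lambda_j$ on fine periodic stripes of volume fractions $\tau_j$. Then $\Psi(q)$ approximates the simple function weakly. Finally, extend $q$ by $q_-$ and mollify it.
\end{proof}

\begin{auxiliary}\label{aux:forward}
For $\hat q,q^*\in\Qad$, put $F=f(\hat q,z)-f(q^*,z)$, $\beta_a=\sup_t\|F(t)\|_{-a}$ and $\beta'=\operatorname*{ess\,sup}_t\|D_tF(t)\|_{-1}$. Then
\[
\|z_{\hat q}-z\|_\cZ\le C\beta_a,\qquad\|z_{\hat q}-z\|_\sharp^2\le C\beta_1(\beta_1+\beta'),
\]
with $C$ independent of $\hat q$ and $q^*$.
\end{auxiliary}

\begin{proof}
The difference $v=z_{\hat q}-z$ solves $D_tv+Av+\gamma v=-F$, $v(0)=0$, with $0\le\gamma\le C$. Testing with $v$ gives $\frac{d}{dt}\|v\|^2+\|v\|_1^2\le\|F\|_{-1}^2$. By the inequalities of Poincar\'e and Gronwall,
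\begin{equation}\label{basic}
\sup_t\big(\|v(t)\|+\|v\|_{L^2(t,t+1;X^1)}\big)\le C\sup_t\|F\|_{L^2(t,t+1;X^{-1})}.
\end{equation}
This proves the first bound for $a=1$.

For $a=2$, let $v_0$ solve the same problem with $\gamma=0$. Testing with $A^{-1}v_0$ gives $\sup_t\|v_0\|_{L^2(t,t+1;H)}\le C\beta_2$ in the same way. Now apply \eqref{basic} to $v-v_0$, whose right-hand side is $-\gamma v_0$.

For the second bound, test with $D_tv$ to obtain
\[
\|D_tv\|^2+\frac{d}{dt}\big(\|v\|_1^2+2(F,v)\big)\le C\|v\|^2+2\beta'\|v\|_1 .
\]
Given $t\ge0$, there is $t'\in[\max\{t-1,0\},t]$ with $\|v(t')\|_1\le C\beta_1$, by \eqref{basic} and $v(0)=0$. Integrate from $t'$ to $t$ and from $t'$ to $t+1$. The claim follows from \eqref{basic} and $2|(F,v)|\le\frac12\|v\|_1^2+2\beta_1^2$.
\end{proof}

\end{document}
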